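# On the Limits of Selection in State-Space Layers: The Optimal Depth for Multivariate Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space layers multiply input-dependent transitions along a sequence, and so reach high polynomial degree in a single layer. Cohen-Karlik et al. (2025) showed that four polynomial Mamba layers, given enough channels and padding, express every degree-$L$ polynomial of a length-$L$ input, whereas linear attention needs $\Omega(\log L)$ layers. We determine how far this result can be improved. For the layer they define, in which all channels share one step size, constant depth requires exponentially long padding, however many channels are used. With polynomial padding, almost every degree-$L$ polynomial requires $\Theta(\log L)$ layers, and selection saves only $\log_4\log L\pm O(1)$ of them. These statements follow from a formula that gives the optimal depth, up to an additive constant, for every degree and every number of step-size signals. In particular, a step-size projection of rank $\Theta(L/\log L)$ is necessary and sufficient for constant depth, while independent heads must number $2^{\Theta(L)}$. We also determine the logarithm of the VC dimension at unbounded width up to a constant factor, and extend the lower bound to the original softplus and exponential transitions.

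## 1 Introduction

Mamba (Gu & Dao, 2023) differs from earlier state-space models (SSMs) through its selective layer, S6, whose transitions depend on the input. If the transitions are made input-independent, what remains is gated causal linear attention with fixed decays. It is therefore natural to ask how many layers the input-dependent transitions are worth.

Cohen-Karlik et al. (2025) approached this question through multivariate polynomials. They replaced the softplus and the exponential in S6 by polynomials, checked empirically that the resulting model trains well, and gave two expressivity results. First, one S6 layer computes some polynomials of degree about $L$, which linear attention can reach only at depth $\Omega(\log L)$. Second, four Mamba layers with sufficiently many channels and sufficient padding express *all* polynomials of a given degree. The second result is their evidence that the gap concerns typical polynomials rather than a few special ones.

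That result leaves its resources unquantified. One of them is easy to overlook: the number $R$ of signals per token from which the step sizes are computed. Their layer is defined with $R=1$. Their construction, as we read it, lets every channel drive its own transition. We show that channels cannot substitute for these signals, and we find the trade-off between $R$, padding and depth.

**Contributions.**

1. We determine the depth needed to express all polynomials of degree $d$ in $L$ variables, up to an additive constant, for every $R$ and every padded length above a fixed polynomial in $L+d$. The lower bound holds at every padded length and every width, and for almost every polynomial (Theorem 1).
2. For $R=1$ and polynomial padding, we deduce that selection saves $\Theta(\log\log L)$ layers on a typical degree-$L$ polynomial. We also determine the resources that constant depth requires (Corollaries 1 and 2).
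3. We give matching bounds on the logarithm of the VC dimension at unbounded width (Theorem 2). Relating the polynomial viewpoint to VC dimension was left open by Cohen-Karlik et al.
4. We extend the depth lower bound to the original S6 transitions, allowing exponentially large widths and weights (Theorem 3).

## 2 Related Work

Limitations of SSMs have been derived from circuit complexity (Merrill et al., 2024), from communication complexity (Zubić et al., 2026), and from degree and parameter counts for restricted selective stacks (Arda et al., 2026). These bounds require the model to be small, whereas our main bound does not involve its width. Cirone et al. (2024) and Heo et al. (2026) study diagonal transitions and depth in continuous time.

The closest work on channel sharing is that of Yu & Erichson (2025), who show that a single S6 unit has low effective width and is not a universal approximator. Our results apply at every depth and come with a matching construction. For linear attention, Gai et al. (2026) determine the optimal depth for Gram-polynomial maps by a degree argument. No such argument can give our bound, since one selective layer already has degree at least $L$.

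Measuring a polynomial network by the dimension of its function space is due to Kileel et al. (2019), who also show that a narrow layer can prevent universality. Henry et al. (2024) compute such dimensions for linear attention, and Wies et al. (2021) identify an embedding-rank bottleneck in transformers. In our setting every layer may be arbitrarily wide, and only the path leading to the step size is narrow.

We use three classical ideas. Tabulating all short pieces of an object is the method of Arlazarov et al. (1970). Extracting coefficients of a long product by interpolation is Ben-Or's trick (see Nisan & Wigderson, 1997). Bounding VC dimension by counting sign patterns follows Warren (1968) and Goldberg & Jerrum (1995).

## 3 Background

**Notations.** Logarithms are to base 2 unless indicated. For $L,d\ge1$, let $\mathcal P_{L,d}$ be the space of real polynomials of degree at most $d$ in $x_1,\dots,x_L$, and put
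$$H=\log\dim\mathcal P_{L,d}=\log\binom{L+d}{d}.$$
We have $H\le L+d$, and $L\le H\le 2L$ when $d=L$.

**Mamba.** The input is padded with zeros to length $T\ge\max(L,2)$. It is encoded as $U_t=W_{\rm in}x_t+\pi_t\in\mathbb R^D$, where $\pi_t$ is a learnable positional encoding (PE). One layer, or block, maps $U$ to $U'$ by
$$X=\mathrm{Conv1D}(\mathrm{Linear}(U)),\qquad Z=\mathrm{Linear}(U),$$
$$Y=\mathrm{S6}(X),\qquad U'=U+\mathrm{Linear}(Y\otimes Z).$$
Linear maps may have biases, and $\otimes$ is the entrywise product. As in Theorem 2 of Cohen-Karlik et al., the SiLU activations are omitted. The output of a $k$-layer network is a linear function of position $T$ after the last block.

**S6.** The layer forms $B_t=S_BX_t$ and $C_t=S_CX_t$ in $\mathbb R^N$, and the *step-size signal* $z_t=S_\Delta X_t\in\mathbb R^R$. For channel $c$ and state $n$,
$$\Delta_{t,c}=p_1(\langle w_c,z_t\rangle+b_c),\qquad \bar A_{t,c,n}=p_2(A_{c,n}\Delta_{t,c}).$$
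The unrolled recurrence is
$$Y_{t,c}=\sum_{j\le t}\sum_{n\le N}C_{t,n}\Big(\prod_{i=j+1}^t\bar A_{i,c,n}\Big)\bar B_{j,c,n}X_{j,c}.\tag{1}$$
The original layer has $p_1=\mathrm{softplus}$, $p_2=\exp$ and $\bar B_{j,c,n}=\Delta_{j,c}B_{j,n}$.

## 4 Theoretical Results

Section 4.1 fixes the model. Section 4.2 determines the optimal depth, and Section 4.3 treats VC dimension and approximation.

### 4.1 Model Simplifications

Following Cohen-Karlik et al., we take $\bar B_{j,c,n}=B_{j,n}$ and let $p_1,p_2$ be fixed nonconstant polynomials, such as Taylor approximations. Write $q=\deg p_1\cdot\deg p_2$. The width $D$ is unrestricted.

We consider two layouts of the step sizes, and attach to each a *selection budget* $\beta$.

| Layout | Constraint on $w_c$ | Budget $\beta$ |
|---|---|---|
| Low-rank, as in Gu & Dao (2023) | any vector in $\mathbb R^R$ | $R\log T$ |
| Multi-head, as for the step sizes of Dao & Gu (2024) | a standard basis vector | $\log(RT)$ |

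The layer defined by Cohen-Karlik et al. has $R=1$, $w_c=1$ and $b_c=0$. We call it the *scalar layer*. It has $\beta=\log T$, and for $R=1$ the construction behind Theorem 1 uses only this layer.

We also consider two regimes for the state size. Put $\kappa=4$ if $N$ is unrestricted. Put $\kappa=2$ if $N=1$, which is the case used in their construction.

### 4.2 Expressivity

Fix $T$, $R$, a layout and a regime. Let $k^*$ be the least $k\ge1$ such that every element of $\mathcal P_{L,d}$ is computed by some $k$-layer network.

**Theorem 1.** *There is a constant $K_0$, depending only on $q$, such that whenever $T\ge K_0(L+d)^5$,*
$$\Big|\,k^*-\log_\kappa\Big(1+\frac H\beta\Big)\Big|\le K_0.$$
*More precisely:*

*(a) For every $T\ge\max(L,2)$, if $K_0\kappa^k\beta\le H$, then the polynomials computed by $k$-layer networks of all widths meet $\mathcal P_{L,d}$ in a set of Lebesgue measure zero.*

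*(b) If $T\ge K_0(L+d)^5$ and $\nu=\lceil60(q+3)H/\beta\rceil$, then $k^*\le5+\lceil\log_\kappa\nu\rceil$. If moreover $\nu=1$, then $k^*\le4$.*

The displayed formula follows from (a), (b) and $k^*\ge1$. Part (a) rests on the next lemma. To track the dependence on $q$, let $\beta_q$ denote $\beta$ with $T$ replaced by $2qT$. Then $\beta_q\le(1+\log 2q)\beta$.

**Lemma 1 (one parametrization for all widths).** *For each $k\ge1$ there is a polynomial $F(\theta,x)$, with $\theta\in\mathbb R^P$, such that every $k$-layer network computes $F(\theta,\cdot)$ for some $\theta$. It satisfies*
$$\log P=O(\kappa^k\beta_q),\qquad \deg_\theta F\le(qT+4)^k,$$
*with an absolute implied constant. The same holds if $\bar B_{j,c,n}=\Delta_{j,c}B_{j,n}$.*

*Proof.* We construct a short list of polynomials that spans all channels of a layer.

**Products of transitions.** For $1\le j\le t\le T$, consider
$$\Gamma_{j,t}(A,b,w;z)=\prod_{i=j+1}^t p_2\big(A\,p_1(\langle w,z_i\rangle+b)\big).$$
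If $\bar B=\Delta B$, include the extra factor $p_1(\langle w,z_j\rangle+b)$. This polynomial has degree at most $2qT$ in $(A,b,w)$ and at most $qT$ in $z$.

In the low-rank layout, expand $\Gamma_{j,t}$ in monomials of $(A,b,w)$, and let $\mathcal G_{j,t}$ be the list of its coefficients. These are polynomials in $z$, and there are at most $(2qT+1)^{R+2}$ of them. In the multi-head layout, substitute each of the $R$ possible vectors $w$ and expand in $(A,b)$. This gives a list $\mathcal G_{j,t}$ of length at most $R(2qT+1)^2$.

In both layouts, for every admissible numerical value of $(A,b,w)$, the product $\Gamma_{j,t}$ lies in the span of $\mathcal G_{j,t}$. The number $G=1+\sum_{j\le t}|\mathcal G_{j,t}|$ satisfies $\log G=O(\beta_q)$.

**Spanning lists.** Let $\Phi_0=(1,x_1,\dots,x_L)$. Given $\Phi_{\ell-1}$, introduce fresh parameters and define
$$z_{t,r}=\sum_{\phi\in\Phi_{\ell-1}}\theta_{\ell,t,r,\phi}\,\phi\qquad(t\le T,\ r\le R).$$
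If $N=1$, define $B_t$ and $C_t$ in the same way. Obtain $\Phi_\ell$ by appending to $\Phi_{\ell-1}$ all polynomials
$$\gamma(z)\,\phi_1\phi_2\phi_3\phi_4\quad(\text{if }\kappa=4),\qquad\gamma(z)\,B_jC_t\,\phi_1\phi_2\quad(\text{if }\kappa=2),$$
where $j\le t$, $\gamma\in\mathcal G_{j,t}$ and $\phi_i\in\Phi_{\ell-1}$. Finally, put $F=\sum_{\phi\in\Phi_k}\theta_\phi\phi$ with fresh parameters $\theta_\phi$.

**Every network is covered.** Fix a network. We choose $\theta$ layer by layer so that every entry of $U$ after block $\ell$ lies in the span of $\Phi_\ell$. This holds for $\ell=0$.

Suppose it holds for $\ell-1$. The entries of $X,Z,B,C,z$ in block $\ell$ are affine functions of the entries of $U$, so they lie in the span of $\Phi_{\ell-1}$. Choose the fresh parameters to reproduce $z$, and also $B$ and $C$ if $N=1$. By (1),
$$Z_{t,c}Y_{t,c}=\sum_{j,n}\Gamma_{j,t}(A_{c,n},b_c,w_c;z)\,B_{j,n}C_{t,n}X_{j,c}Z_{t,c}.$$
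Expanding by multilinearity puts this in the span of $\Phi_\ell$. The output map and the skip connection preserve that span. After block $k$, choose the $\theta_\phi$ to reproduce the readout.

**Counting.** We have $|\Phi_\ell|\le G|\Phi_{\ell-1}|^\kappa$. Since $\kappa\ge2$, this gives $G|\Phi_\ell|\le(G|\Phi_{\ell-1}|)^\kappa$. Hence
$$|\Phi_k|\le(G(L+1))^{\kappa^k},\qquad P\le\big(1+k(R+2)T\big)|\Phi_k|.$$
As $L\le T$, the bound on $\log P$ follows.

Let $E_\ell$ be one more than the largest $\theta$-degree in $\Phi_\ell$. Then $E_0=1$, $E_\ell\le(qT+4)E_{\ell-1}$ and $\deg_\theta F\le E_k$. ∎

*Proof of Theorem 1(a).* For $K_0$ large, Lemma 1 gives $P<2^H=\dim\mathcal P_{L,d}$. Map $\theta$ to the part of $F(\theta,\cdot)$ of degree at most $d$. This is a polynomial map from $\mathbb R^P$ to a space of larger dimension, so its image has measure zero. The image contains every element of $\mathcal P_{L,d}$ that a $k$-layer network computes. ∎

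**Matching the lower bound.** The construction for part (b) has three stages. It first uses selection to tabulate a dictionary of monomials in the padding. If rank is available, it then multiplies about $R/2$ arbitrary dictionary entries in one selective layer. Finally, each further layer multiplies $\kappa$ earlier results. The first two stages rely on the following lemmas.

**Lemma 2 (dictionary).** *For each real $Q>1$ there is a set $\mathcal D$ of monomials of degree at most $d$, containing $1$, such that:*

1. *$|\mathcal D|\le3LdQ^3$;*
2. *every $\prod_i x_i^{a_i}\in\mathcal D$ satisfies $\prod_i(qa_i+1)\le(qd+1)Q^q$;*
3. *every monomial of degree at most $d$ is a product of $\lceil2H/\log Q\rceil$ elements of $\mathcal D$.*

**Lemma 3 (two signals address a whole dictionary).** *Let $g$ be a nonconstant real univariate polynomial with $g(b)\ne0$, and let $\mu_1,\dots,\mu_J$ be polynomials in $x$. Then each $\mu_i$ lies in the span of*
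$$\Pi(u,v)=\prod_{i=1}^J g(b+ui+v\mu_i),\qquad(u,v)\in\mathbb R^2.$$

Appendix A.1 proves both lemmas and gives the full construction.

**The gap for typical polynomials.** Call a network *non-selective* if its signals $z_t$ do not depend on $x$. In the next two corollaries $d=L$, and *polynomial padding* means $K_0(2L)^5\le T\le L^{O(1)}$.

**Corollary 1.** *Let $N$ be unrestricted and the padding polynomial. For almost every $f\in\mathcal P_{L,L}$, the least depth that computes $f$ is*
$$\log_4L-\log_4\log L\pm O(1)$$
*with scalar layers, and $\log_4L\pm O(1)$ with non-selective layers.*

*Proof.* The first claim is Theorem 1 with $H=\Theta(L)$ and $\beta=\Theta(\log L)$. A non-selective block multiplies the degree by at most 4, so a polynomial of degree $L$ needs $\log_4L$ such blocks. One routing block and $\lceil\log_4L\rceil$ multiplication blocks suffice, by Lemma 4 in Appendix A.1. ∎

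**Corollary 2.** *Fix a depth $k\ge4$. The least resources with which $k$ layers express all of $\mathcal P_{L,L}$ are as follows, in both regimes for $N$.*

| Model | Necessary and sufficient |
|---|---|
| Scalar layer | $T=2^{\Theta(L)}$ positions |
| Multi-head, polynomial padding | $R=2^{\Theta(L)}$ heads |
| Low-rank, polynomial padding | rank $R=\Theta(L/\log L)$ |

*Proof.* Theorem 1(a) requires $\beta=\Omega(L)$. By Theorem 1(b), $\beta\ge120(q+3)L$ suffices for four layers. ∎

When the rank reaches $L$, the number four can itself be lowered.

**Proposition 1.** *In the low-rank layout with $R\ge L$ and $T\ge L+d$, two layers with $N=1$ express all of $\mathcal P_{L,d}$. One layer with convolution window $W$ does not, if $d>qW+4$.*

### 4.3 Generalization

Lemma 1 also limits what arbitrarily wide networks can fit. Let $\mathcal F_k$ be the class of classifiers $\mathbb I[f(x)>0]$, where $f$ ranges over $k$-layer networks of all widths.

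**Theorem 2.** *With $K_0$ sufficiently large, and implied constants depending only on $q$:*

*(a) On $\mathbb R^L$, $\ \log\mathrm{VC}(\mathcal F_k)=O(\kappa^k\beta)$.*

*(b) On $\{0,1\}^L$, if $k\ge4$ and $T\ge K_0(2L)^5$, then $\log\mathrm{VC}(\mathcal F_k)=\Theta(\min\{L,\kappa^k\beta\})$.*

*(c) Suppose $K_0\kappa^k\beta\le L$. For all but an $\exp(-2^{L/2})$ fraction of labelings of $\{0,1\}^L$, every classifier in $\mathcal F_k$ has accuracy at most $\frac12+2^{-L/4}$.*

By (a), networks of fixed depth and fixed $R$ have sample complexity polynomial in $T$, with no restriction on width, weight norms or stability.

By (c), the depth lower bound also holds for approximation. The multilinear extension of a hard $\pm1$ labeling has degree at most $L$ and is bounded by 1 on $[0,1]^L$. Every $k$-layer network has uniform error at least 1 on it, which is no better than the zero function.

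**The original transitions.** Now let $p_1=\mathrm{softplus}$, $p_2=\exp$ and $\bar B=\Delta B$, still without SiLU. For $M\ge2$, call such a network *$M$-bounded* if:

- $D$, $N$ and the absolute values of all parameters are at most $2^M$;
- $|A_{c,n}|\le M$, and $|\langle w_c,z_t\rangle+b_c|\le M$ on all inputs in $\{0,1\}^L$, in every layer.

Let $\beta^{(M)}$ denote $\beta$ with $T$ replaced by $TM$.

**Theorem 3.** *There is an absolute constant $K_1$ with the following property. Suppose $K_1\kappa^k\beta^{(M)}\le L$. For all but an $\exp(-2^{L/2})$ fraction of functions $\chi:\{0,1\}^L\to\{\pm1\}$, every $M$-bounded $k$-layer network $f$ satisfies $\chi(x)f(x)\ge2^{-M}$ on at most a $\frac12+2^{-L/4}$ fraction of inputs.*

In particular, for $R=1$ and $T,M$ polynomial in $L$, the original transitions also need $\log_4(L/\log L)-O(1)$ layers. Theorems 2 and 3 are proved in Appendix A.2.

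## 5 Discussion

**Degree and dimension.** The first separation of Cohen-Karlik et al. stands: some polynomials cost one selective layer and $\Omega(\log L)$ layers of linear attention. Theorem 1 shows that for scalar layers of constant depth and subexponential padding, such polynomials form a null set. All channels multiply functions of the same $T$ signals, so their products span a small space despite their high degree.

**Where selection helps.** The optimal construction uses input-dependent transitions in at most two layers. Making every other layer selective therefore lowers $k^*$ by at most an additive constant.

**Rank and heads.** The two layouts differ exponentially in Corollary 2. Independent heads add their dictionaries together. A low-rank projection lets each channel mix the signals before the product is taken, and by Lemma 3 this yields a tensor product of dictionaries.

## 6 Conclusions

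The depth at which polynomial Mamba networks express all of $\mathcal P_{L,d}$ is $\log_\kappa(1+H/\beta)\pm O(1)$. Once the width is unrestricted, the deciding resource is the selection budget $\beta$. The same budget governs the VC dimension, and the lower bound persists for the original S6 transitions. Appendix B describes the scope of these results.

## Appendix A Proofs

### A.1 Expressivity

*Proof of Lemma 2.* Write a nonconstant monomial as $x_{i_1}^{a_1}\cdots x_{i_s}^{a_s}$, with $0=i_0<i_1<\dots<i_s$ and all $a_j\ge1$. Give its $j$-th factor the cost
$$\sigma_j=(i_j-i_{j-1})(a_j+1).$$
Let $\mathcal D$ consist of $1$ and the monomials of degree at most $d$ with $\sigma_2\cdots\sigma_s\le Q$. The first factor is not charged.

For property 1, there are at most $Ld$ choices of the first factor. The remaining factors are determined by a sequence of (gap, exponent) pairs. Each permitted sequence has $Q^3(\sigma_2\cdots\sigma_s)^{-3}\ge1$. So the number of permitted sequences is at most
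$$Q^3\sum_{r\ge0}\Big(\sum_{h,a\ge1}\big(h(a+1)\big)^{-3}\Big)^r=Q^3\sum_{r\ge0}\big(\zeta(3)(\zeta(3)-1)\big)^r\le2Q^3,$$
since $\zeta(3)(\zeta(3)-1)<1/4$. Thus $|\mathcal D|\le1+2LdQ^3\le3LdQ^3$.

Property 2 follows from $qa_1+1\le qd+1$ and $qa_j+1\le(a_j+1)^q\le\sigma_j^q$.

For property 3, fix a nonconstant monomial of degree at most $d$. The product $\prod_j(a_j+1)$ counts its divisors. The product $\prod_j(i_j-i_{j-1})$ counts the squarefree monomials with one variable from each interval $(i_{j-1},i_j]$. Both count distinct monomials of degree at most $d$, so $\prod_j\sigma_j\le2^{2H}$.

Cut the list of factors greedily from the left into maximal pieces belonging to $\mathcal D$. If consecutive pieces start at factors $j$ and $j'$, maximality gives $\sigma_{j+1}\cdots\sigma_{j'}>Q$. These index ranges are disjoint. So if there are $r\ge2$ pieces, then $Q^{r-1}<2^{2H}$, and $r\le\lceil2H/\log Q\rceil$. Add copies of $1$ to reach exactly this number. ∎

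*Proof of Lemma 3.* For fixed $u$, interpolation in $v$ shows that the span contains the coefficient of $v$ in $\Pi(u,v)$. For all but finitely many real $u$ we have $\Pi(u,0)\ne0$, and then this coefficient equals
$$\Pi(u,0)\sum_{i=1}^J r_i(u)\mu_i,\qquad r_i(u)=\frac{g'(b+ui)}{g(b+ui)}.$$

We claim that the rational functions $r_1,\dots,r_J$ are linearly independent. Let $\rho$ be a complex root of $g$ farthest from $b$, so $\rho\ne b$. In a nontrivial relation, let $i$ be the least index that occurs. The function $r_i$ has a pole at $u=(\rho-b)/i$. For $i'>i$, the point $b+ui'$ is farther from $b$ than $\rho$ is, so $r_{i'}$ has no pole there. This is a contradiction.

Hence the vectors $(r_i(u))_{i\le J}$, over the permitted real $u$, span $\mathbb R^J$. Each $\mu_i$ is therefore in the span. ∎

**Registers.** A *register* is a channel of $U$, viewed as a sequence $(V_1,\dots,V_T)$ of polynomials in $x$. The encoder supplies the padded input. Through the PE, it also supplies any finite collection of numerical sequences.

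Our blocks write only to channels that were zero, so the skip connection preserves all earlier registers. Conv1D is the identity. Any registers can serve as coordinates of $B$, $C$ or $z$: copy them to spare channels of $X$ and discard the outputs of those channels. A polynomial is *available at $t$* if it is a linear combination of $1$ and of register values at positions at most $t$.

From now on let $g(u)=p_2(-p_1(u))$, which has degree $q$.

**Lemma 4.** *One block can perform any finite number of operations of one of the following types.*

*(a) Routing. Create a register whose value at each $t$ is a prescribed polynomial available at $t$.*

*(b) Selection. Fix $R$ registers as the signal $z$ of the block. For any admissible $w,b$ and any $2\le s\le e\le T$, create a register whose value at $e$ is $\prod_{t=s}^e g(\langle w,z_t\rangle+b)$.*

*(c) Multiplication. Given $\kappa$ registers that hold $f_1,\dots,f_\kappa$ at all positions $t\ge t_0$, create one that holds $f_1\cdots f_\kappa$ at all positions $t\ge t_0+1$.*

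*Types (a) and (c) are non-selective. Only (c) with $\kappa=4$ uses $N>1$.*

*Proof.* For (b), set $B_t=C_t=1$. Use a channel with $A=-1$, the given $w$ and $b$, gate $Z_t=1$ and input $X_t=\mathbb I[t=s-1]$. Equation (1) gives the required product.

For (a) and (c), choose $u_0$ with $p_1(u_0)\ne0$. Set $z_{t,1}=u_0$, let every $w_c$ be the first basis vector, and set $b_c=0$. Each transition is then the constant $p_2(A_{c,n}p_1(u_0))$, which takes infinitely many values as $A_{c,n}$ varies. Pick distinct values $\lambda_1,\dots,\lambda_T$. Since the Vandermonde matrix is invertible, there are numbers $\alpha_{s,i}$ with
$$\sum_{i=1}^T\alpha_{s,i}\lambda_i^r=\mathbb I[r=s]\qquad(0\le r,s<T).\tag{2}$$

Take $N=1$ and $B_t=C_t=1$. Given registers $V$ and $V'$, use $T$ channels with input $V$, gate $V'$ and transitions $\lambda_1,\dots,\lambda_T$. Combine their gated outputs with coefficients $\alpha_{s,i}$. By (2), the result is $V'_tV_{t-s}$ for $t>s$ and zero otherwise.

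Taking $V'$ to be the indicator of a position moves any one value to that position, provided it is not an earlier one. Linear combinations of such moves give (a). Taking $s=1$ and general $V'$ gives (c) for $\kappa=2$.

For $\kappa=4$, assign a state $n$ to each requested product, whose factors lie in registers $V^{n,1},\dots,V^{n,4}$. Set $B_{t,n}=V^{n,1}_t$ and $C_{t,n}=V^{n,2}_t$. For each $n$, use channels $(n,i)$, $1\le i\le T$, with input $V^{n,3}$ and gate $V^{n,4}$. In channel $(n,i)$, give state $n$ the transition $\lambda_i$ and every other state the transition $\lambda_1$.

Combine these channels with coefficients $\alpha_{1,i}$. The contributions of the other states do not depend on $i$, so they cancel because $\sum_i\alpha_{1,i}=0$. State $n$ contributes
$$V^{n,1}_{t-1}V^{n,2}_tV^{n,3}_{t-1}V^{n,4}_t,$$
which is the required product for $t\ge t_0+1$. ∎

We also use the following fact.

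$(*)$ If a univariate polynomial $h$ has degree $r$, then $h(u),h(u+1),\dots,h(u+r)$ span all polynomials of degree at most $r$.

Indeed, the successive finite differences of $h$ have degrees $r,r-1,\dots,0$.

*Proof of Theorem 1(b).* Let $R'=R$ in the multi-head layout and $R'=1$ in the low-rank layout. Put
$$Q=(R'T)^{1/(10(q+3))},\qquad\tau=\lceil2H/\log Q\rceil,\qquad k'=\lceil\log_\kappa\nu\rceil,\qquad t_0=T-k'.$$
For $K_0$ large, $Q\ge2$ and $t_0\ge3T/4$. Let $\mathcal D=\{\mu_1,\dots,\mu_J\}$ be the dictionary of Lemma 2.

**Step 1: Tabulation (two blocks).** By $(*)$, $x_i^a$ is a linear combination of $g(x_i+s)^a$ for $0\le s\le qa$. By property 2, each nonconstant element of $\mathcal D$ is therefore a linear combination of at most $(qd+1)Q^q$ products. Each product has at most $d$ factors of the form $g(x_i+s)$. The total number of products is at most
$$3LdQ^3(qd+1)Q^q\le6qLd^2(R'T)^{1/10}.$$

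Distribute the products evenly among the first $R'$ coordinates of $z$. Within each coordinate, assign them disjoint consecutive intervals starting at position $L+1$, with one position per factor. The last position used is at most
$$L+7qLd^3T^{1/10}\le L+7qT^{9/10}\le T/2.$$

A routing block writes the arguments $x_i+s$ at their assigned coordinates and positions. A selection block, with standard basis vectors $w$ and $b=0$, then computes all the products. Every element of $\mathcal D$ is now available at every position $t\ge T/2$.

**Step 2: Products of $m$ entries (two blocks).** In the multi-head layout, or if $R=1$, set $m=1$ and skip this step. Otherwise set $m=\min\{\lfloor R/2\rfloor,\tau\}$. Since $\tau\le2(L+d)$ and $Q^3\le T^{1/10}$,
$$mJ\le6(L+d)^3T^{1/10}\le T/4.$$
Choose adjacent intervals $I_1,\dots,I_m$ of length $J$, the last ending at $t_0$. All of them lie after $T/2$.

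A routing block prepares a new signal. At the $i$-th position of $I_r$, coordinates $2r-1$ and $2r$ of the signal equal $i$ and $\mu_i$, and all other coordinates are zero. Choose $b$ with $g(b)\ne0$. For any finite set of vectors $w$, one selection block computes, at position $t_0$,
$$\prod_{t\in I_1\cup\dots\cup I_m}g(\langle w,z_t\rangle+b)=\prod_{r=1}^m\Pi(w_{2r-1},w_{2r}).$$
The pairs $(w_{2r-1},w_{2r})$ can be chosen independently. Applying Lemma 3 to each factor shows that finitely many of these values span all products of $m$ elements of $\mathcal D$.

**Step 3: Multiplication ($1+k'$ blocks).** We first check that $\tau\le m\nu$. If Step 2 was skipped, then $\tau=\lceil20(q+3)H/\beta\rceil\le\nu$. Otherwise,
$$\frac{2H}{\log Q}=\frac{20(q+3)RH}{\beta}\le\frac R3\,\nu\le\lfloor R/2\rfloor\,\nu.$$
The right side is an integer, so $\tau\le\lfloor R/2\rfloor\nu$. This gives $\tau\le m\nu$ for either value of $m$.

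A routing block places each product of $m$ dictionary elements in its own register, at all positions $t\ge t_0$. Then $k'$ multiplication blocks produce, at position $T$, every product of $m\kappa^{k'}\ge\tau$ dictionary elements. By property 3, and because $1\in\mathcal D$, these include all monomials of degree at most $d$. The readout forms any desired linear combination of them.

The depth is at most $5+k'$. If $\nu=1$, then $k'=0$ and $t_0=T$. In that case Step 3 is unnecessary when Step 2 was performed, which leaves four blocks. When Step 2 was skipped, there are three blocks. ∎

*Proof of Proposition 1.* Route $(x_1,\dots,x_L)$ to the first $L$ coordinates of $z_t$ at each of the last $d$ positions. A selection block then computes $g(\langle w,x\rangle+b)^d$ at position $T$, for any finite set of pairs $(w,b)$. By $(*)$, these polynomials span the powers $\langle w,x\rangle^j$ for $j\le d$. By polarization, those powers span $\mathcal P_{L,d}$.

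In a one-layer network, $x_1$ enters at most $W$ of the transitions in any product in (1), each with degree at most $q$. The other four factors are affine in $x$. Hence the degree in $x_1$ is at most $qW+4$. ∎

### A.2 Generalization

We use Warren's theorem in the form given by Goldberg & Jerrum (1995): for $m\ge P$, any $m$ real polynomials of degree at most $E\ge1$ in $P$ variables realize at most $(8eEm/P)^P\le(22Em/P)^P$ sign vectors in $\{-1,0,1\}^m$.

**Lemma 5.** *There is an absolute constant $K_2$ such that the following holds for all polynomial $p_1,p_2$ as in Section 4.1, and for either form of $\bar B$. We have $\log\mathrm{VC}(\mathcal F_k)\le K_2\kappa^k\beta_q$. If $2K_2\kappa^k\beta_q\le L$, then the conclusion of Theorem 2(c) holds.*

*Proof.* Take $F$ and $P$ from Lemma 1, and put $E=(qT+4)^k$. Suppose that $m\ge P$ points are shattered, and let $u=m/P$. Warren's theorem gives $2^u\le22Eu$. Since $u\le2\cdot2^{u/2}$, it follows that $u\le2\log(44E)$. Thus
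$$\mathrm{VC}(\mathcal F_k)\le2P\log(44E).$$

Next, the logarithm of the number of restrictions of $\mathcal F_k$ to $\{0,1\}^L$ is at most $P(L+\log(22E))$. This follows from Warren's theorem if $P\le2^L$, and is trivial otherwise. By Lemma 1, both bounds are at most $2^{K_2\kappa^k\beta_q}$ for a suitable absolute $K_2$.

Under the stated hypothesis there are therefore at most $2^{2^{L/2}}$ restrictions. By Hoeffding's inequality, a uniformly random labeling agrees with a fixed restriction on more than a $\frac12+2^{-L/4}$ fraction of the cube with probability at most $\exp(-2\cdot2^{L/2})$. A union bound gives total probability at most $\exp(-2^{L/2})$. ∎

*Proof of Theorem 2.* Parts (a) and (c) follow from Lemma 5. The upper bound in (b) follows from (a) and the size of the cube. For the lower bound, put
$$L'=\min\Big\{L,\ \Big\lfloor\frac{\kappa^{k-5}\beta}{120(q+3)}\Big\rfloor\Big\}.$$
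Since $\beta\ge\log K_0$, for large $K_0$ we have $L'\ge1$ and $L'=\Omega(\min\{L,\kappa^k\beta\})$.

Apply Theorem 1(b) to $\mathcal P_{L',L'}$, for which $H\le2L'$. Then $\nu\le\max\{1,\kappa^{k-5}\}$, so $k$ layers suffice. The construction reads its inputs only by routing, so it is unaffected by the values of $x_{L'+1},\dots,x_L$. Every function on $\{0,1\}^{L'}$ is a polynomial of degree at most $L'$. Hence $\mathcal F_k$ shatters a subcube with $2^{L'}$ points. ∎

*Proof of Theorem 3.* The hypothesis gives $2^k\le L\le T$. In the low-rank layout it also gives $R\le T$. We approximate all $M$-bounded networks using a single pair of polynomials $p_1,p_2$.

**Magnitudes.** Evaluate the recurrence one position at a time. The network is then a circuit of depth $h=O(kT)=O(T^2)$ with four kinds of nodes:

- affine combinations with at most $2^MT$ inputs and coefficients bounded by $2^M$;
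- products of two inputs;
- softplus nodes, whose inputs are bounded by $M$;
- exponential nodes, whose inputs are bounded by $M'=M(M+1)$.

Every product of transitions is at most $e^{TM'}$. So if the input of a block is bounded by $\Lambda\ge2$, then all nodes of that block are bounded by $2^{O(TM^2)}\Lambda^4$. On Boolean inputs, all nodes of the network are therefore bounded by a number $\Lambda_*$ with
$$\log\Lambda_*=O(4^kTM^2)=O(T^3M^2).$$

**Errors.** Replace softplus on $[-M-1,M+1]$ and exp on $[-M'-1,M'+1]$ by polynomials with uniform error at most $\eta$. Suppose the inputs of a node have error at most $\varepsilon$, where $\eta\le\varepsilon\le1$. Then its output has error at most $S\varepsilon$, where
$$S=\max\{4^MT,\ 2\Lambda_*+1,\ e^{M'+1}+1\}.$$
Choose $\eta=2^{-M-1}S^{-h}$. By induction on circuit depth, all errors are at most $2^{-M-1}$. In particular, the perturbed arguments stay inside the two intervals. Note that $\log(1/\eta)=(TM)^{O(1)}$.

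**Degrees.** For exp, a Taylor polynomial of degree $O(M^2+\log(1/\eta))$ suffices.

For softplus we use Bernstein's bound (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axis sum $\rho>1$, then some polynomial of degree at most $r$ approximates it on $[-1,1]$ within $2B\rho^{-r}/(\rho-1)$.

On the strip $|\mathrm{Im}\,u|\le1$ we have $\mathrm{Re}(1+e^u)\ge1$. So $\ln(1+e^u)$ is analytic there and is $O(1+|u|)$. Rescale by $M+1$ and take $\rho=1+1/(M+1)$, so that the rescaled ellipse lies in the strip. This gives degree $O(M\log(M/\eta))$.

**Conclusion.** We have obtained $p_1,p_2$ that do not depend on the network, with $q=(TM)^{O(1)}$. Hence $\beta_q=O(\beta^{(M)})$. Wherever the original network satisfies $\chi(x)f(x)\ge2^{-M}$, the polynomial network has sign $\chi(x)$. For $K_1$ large, Lemma 5 applies and proves the theorem. ∎

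## Appendix B Limitations

Our blocks omit SiLU and normalization, as does the universality theorem that we sharpen. This matters for the lower bound, because a wide layer of non-polynomial activations need not have a finite spanning list.

Standard implementations let $R$ grow with $D$. For those models, Theorem 1 says how large $R$ must become, and does not forbid constant depth.

The hard polynomials are generic or random, and we do not exhibit an explicit one. The matching construction is proved for polynomial transitions and $T\ge K_0(L+d)^5$. It uses exact arithmetic and very large width. For shorter padding, and for the original transitions, we do not show that the lower bounds are tight. None of the results concerns training.
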